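# Closed forms computed by folding ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pintore and Després test their Lipschitz bounds on deep ReLU networks that converge to $x^2$ and to $xy$. Both networks come from an identity $T=e_0+\frac14T\circ\Lambda$ in which $e_0$ and $\Lambda$ are continuous and piecewise linear. We determine all analytic maps that admit such a self-similar identity, for any number of inputs and outputs. Up to an affine term, they are the sums of quotients $y_j^2/b_j(z)$ with affine denominators. Division therefore occurs, and no cubic polynomial does. We also solve the problem when the weights change from layer to layer and the remainder is only required to stay analytic. Exactly two more kinds of terms appear: square roots of quadratic forms and geometric means. Finally, we give a division network on which the bound $K_4$ of Pintore and Després is exact at every depth.

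## 1. Introduction

Few deep neural networks have an output that can be written down, and these are valuable for testing a theory. In [1], Pintore and Després use two of them to compare upper bounds of the Lipschitz constant. The first is Yarotsky's network for $x^2$ [2]. The second is their own network for $T(x,y)=xy$, built from a piecewise linear map $\Lambda$ of the square into itself for which
$$T=e_0+\tfrac14\,T\circ\Lambda=\sum_{r\ge0}4^{-r}e_0\circ\Lambda^r .$$
They name the extension to more general functions as a future direction.

We ask the converse question. If $e_0$ and $\Lambda$ may be any continuous piecewise linear maps, in any dimension, which analytic functions $T$ can occur? The known rigidity results [3, 4] concern one variable and suggest that only quadratic functions do. In several variables this is false, but the complete list is short. The main results are the following.

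- We classify the analytic maps that can be computed by successive folds with an analytic remainder (Theorem 4.1). They are sums of quadratic-over-linear terms, square roots of quadratic forms, and geometric means, with a separate block of variables for each term.
- We show that only the quadratic-over-linear terms remain when the same map $\Lambda$ is used in every layer (Theorem 4.2). Polynomials of degree at least three are excluded, even if auxiliary variables are added (Corollary 4.3).
- We obtain a non-polynomial benchmark with two inputs on which $K_4$ equals the Lipschitz constant (Proposition 5.1).

Section 2 gives the definitions, reviews earlier work and constructs the networks. Section 3 shows that every crease of such a network is a mirror of the graph of $T$, and describes how these mirrors are organized. The classification is proved in Section 4 and the benchmark is treated in Section 5. Section 6 concludes.

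**Notation.** Throughout, $P\subset\mathbb R^d$ is a compact convex polytope with nonempty interior $\Omega$. A map is *analytic* on a compact set if it is real analytic on a neighbourhood of that set. A map on $P$ is *CPWL* if it is continuous and finitely many hyperplanes cut $P$ into cells on which it is affine. These affine maps are its *branches*. We write $\mathcal L$ for the space of affine functions $\mathbb R^d\to\mathbb R$, $\partial_v$ for the derivative along $v$, and $R(t)=\max(0,t)$.

## 2. Folding networks

Let $T:P\to\mathbb R^m$ be analytic.

**Definition 2.1 (Self-similar map).** The map $T$ is *self-similar* if
$$T=e_0+M\,T\circ\Lambda\quad\text{on }P, \tag{2.1}$$
where $e_0:P\to\mathbb R^m$ and $\Lambda:P\to P$ are CPWL and $M$ is an $m\times m$ matrix with spectral radius less than 1.

One can also let the weights depend on the layer. Starting from $T_0=T$, layer $r$ then realizes an identity $T_r=e_r+T_{r+1}\circ\Lambda_r$. It updates the $d$ state variables by $\Lambda_r$, adds $e_r$ to a running sum, and leaves an analytic remainder $T_{r+1}$. Composing the first layers leads to the next definition.

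**Definition 2.2 (Foldable map).** A *folding identity* for $T$ is an equality
$$T=e+S\circ\Lambda\quad\text{on }P, \tag{2.2}$$
where $e:P\to\mathbb R^m$ and $\Lambda:P\to\mathbb R^d$ are CPWL and $S$ is analytic on $\Lambda(P)$. Its *error* is $\max_P|T-e|$. The map $T$ is *foldable* if it has folding identities with arbitrarily small error.

Iterating (2.1) gives (2.2) with $S=M^rT$, so a self-similar map is foldable. We call $T$ *reduced* if $\partial_vT$ is constant only for $v=0$. Any $T$ becomes reduced after one subtracts a linear map and deletes the variables on which the result does not depend.

**Remark 2.3.** Foldability is only meaningful for reduced maps, because an unused variable can store an arbitrary approximation. For $T(x,t)=u(x)$ and any CPWL map $e$, one can take $\Lambda(x,t)=(x,e(x))$ and $S(x,t)=u(x)-t$. No such restriction is needed for self-similar maps.

### 2.1. Previous works

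He, Li and Xu [3, Theorem 3.2] prove that a $C^3$ function on an interval is quadratic if it is an affine function plus a series in the iterates of the hat function. Huang and Zhang [4] prove a rigidity theorem for geometrically weighted iterates of a general CPWL self-map of an interval. Analyticity is a stronger assumption than the smoothness used in this line of work, and our contribution concerns $d\ge2$. Després and Ancellin [5] reach every polynomial in one variable, but their equation involves several inner maps instead of one.

The view of a ReLU layer as a fold goes back to Montúfar et al. [6]. Folding an angle in half to compute a Euclidean norm is the idea of Ben-Tal and Nemirovski [7]. It is used for networks in [8, 9], and Kaibel and Pashkovich [10] treat it together with sorting as a sequence of reflections. The linear, circular and hyperbolic modes of the CORDIC algorithm [11] are close relatives of our constructions in two variables.

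Algebraic hypersurfaces with infinitely many oblique mirrors were studied by Ignatenko [12] and Krivoruchko [13]. Section 3 is close in spirit to their work but uses none of its results. Our graph is not assumed to be algebraic, its symmetries are local, and foldability is an additional constraint.

### 2.2. New closed forms

**Definition 2.4 (Normal form).** The map $T$ has a *normal form* if there are affine coordinates $(y^1,\dots,y^p,z)$ on $\mathbb R^d$, with $y^j\in\mathbb R^{n_j}$, in which
$$T=T_{\rm aff}+\sum_{j=1}^p c_j\,\rho_j. \tag{2.3}$$
The block $z$ may be absent, $T_{\rm aff}$ is affine, $c_j\in\mathbb R^m\setminus\{0\}$, and each $\rho_j$ is of one of three types.

1. A *quotient* $(y^j)^2/b_j(z)$, where $n_j=1$ and $b_j$ is affine (possibly constant) and positive on $P$.
2. A *square root* $\sqrt{Q_j(y^j)}$, where $n_j\ge2$ and $Q_j$ is a nondegenerate quadratic form, of any signature, that is positive on $P$.
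3. A *geometric mean* $(y^j_1\cdots y^j_{n_j})^{1/n_j}$, where $n_j\ge3$ and all factors are positive on $P$.

**Proposition 2.5.** *A map with a normal form is foldable. The error $\varepsilon$ is reached with a map $e$ computed by a ReLU network of fixed width and depth $O(\log(1/\varepsilon))$. If all terms are quotients, then $T$ extends to a self-similar map, with $M=\frac14I$, on a polytope containing $P$.*

*Proof.* Each term is folded by a map that changes only its own block $y^j$. It is therefore enough to treat the terms one at a time.

*Quotients.* Rescale $y$ so that $|y|\le b(z)$ on $P$. The homogeneous version of the identity for $x^2$ is
$$\frac{y^2}{b}=|y|-\frac b4+\frac14\,\frac{(2|y|-b)^2}{b}. \tag{2.4}$$
The map $y\mapsto2|y|-b$ preserves $[-b,b]$, so (2.4) can be iterated, with error $O(4^{-N})$ after $N$ steps. If all terms are quotients, let $Z$ be the projection of $P$ on the $z$ variables. Then (2.4) gives (2.1) on the polytope $\{z\in Z,\ |y^j|\le b_j(z)\text{ for all }j\}$, with $T_{\rm aff}-\frac14T_{\rm aff}\circ\Lambda$ included in $e_0$.

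*Square roots.* Write $Q=\sum_i\epsilon_iy_i^2$ with $\epsilon_i=\pm1$ and $\epsilon_1=1$. First replace each $y_i$ by $|y_i|$. For each $i\ge2$ with $\epsilon_i=1$, write $(y_1,y_i)=r(\cos\theta,\sin\theta)$ with $0\le\theta\le\Theta=\pi/2$. The map $\theta\mapsto\min(\theta,2\theta_0-\theta)$ is CPWL in $y$ and preserves $Q$. Applying it for $\theta_0=\Theta/2,\dots,\Theta/2^N$ brings $\theta$ into $[0,2^{-N}\Theta]$.

For large $N$ we now have $y_1^2-\sum_{\epsilon_i=-1}y_i^2\ge\frac12\min_PQ$. Treat each $i$ with $\epsilon_i=-1$ in the same way, using $(y_1,y_i)=r(\cosh\theta,\sinh\theta)$. These folds preserve the last inequality and do not increase $y_1$, so $\theta$ has a bound $\Theta$ independent of $N$. At the end, $y_i=O(2^{-N})$ for $i\ge2$. Take for $e$ the final value of $y_1$. The remainder $S=\sqrt Q-y_1$ is $O(4^{-N})$ on $\Lambda(P)$.

*Geometric means.* Put $t_i=\log y_i$ and $V=\sum_i(t_i-\bar t)^2$, where $\bar t$ is the mean. For $\lambda=\exp h$, the CPWL map
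$$(y_i,y_k)\mapsto\big(\min(y_i,\lambda y_k),\ \max(y_k,y_i/\lambda)\big)$$
preserves $t_i+t_k$ and replaces $D=t_i-t_k$ by $\min(D,2h-D)$.

Suppose that $V\le V_0$ on the current image of $P$. Sort the coordinates using folds with $h=0$. Then $D=t_n-t_1$ satisfies $D^2/2\le V\le nD^2$. Fold this pair with $h=2^{-1}\sqrt{2V_0},\dots,2^{-N}\sqrt{2V_0}$, where $N$ is fixed with $4^N\ge4n$. The new value of $V$ is at most
$$V-\tfrac12D^2+4^{-N}V_0\le\big(1-\tfrac1{4n}\big)V_0 .$$
Repeat this step, and take for $e$ the arithmetic mean of the final coordinates. The product is preserved, and the remainder $S=(y_1\cdots y_n)^{1/n}-\frac1n\sum_iy_i$ is $O(V)$.

In each case the error decays geometrically with the number of folds, and each fold is a ReLU block of fixed size. ∎

## 3. Mirrors

In this section $T$ is analytic, reduced and foldable.

### 3.1. Creases are mirrors

**Definition 3.1 (Mirror).** Let $\alpha\in\mathcal L$, $v\in\mathbb R^d$ and $s\in\mathbb R^m$ with $\partial_v\alpha=2$, so that $\sigma(x)=x-\alpha(x)v$ is an affine reflection. We call $(\alpha,v,s)$ a *mirror triple*, and $\{\alpha=0\}$ a *mirror*, if
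$$T\circ\sigma=T-\alpha s \tag{3.1}$$
near some point of $\Omega\cap\{\alpha=0\}$.

By analyticity, (3.1) then holds on the convex set $\Omega\cap\sigma\Omega$.

**Lemma 3.2.** *In any folding identity, there are finitely many mirrors such that $e$ is affine on each of the chambers into which they cut $\Omega$.*

*Proof.* Take a common subdivision for $e$ and $\Lambda$. It suffices to show that if the branches $e_\pm$ of two adjacent cells differ, then the hyperplane $\{\alpha=0\}$ between them is a mirror. Let $A_\pm$ be the branches of $\Lambda$, and let $x_0\in\Omega$ lie inside the common facet.

By analyticity, both equalities $T=e_\pm+S\circ A_\pm$ hold on a full neighbourhood of $x_0$. Hence $A_+\neq A_-$. Since $T$ is reduced, both maps are invertible. The map $\sigma=A_+^{-1}A_-$ fixes the hyperplane pointwise, so $\sigma(x)=x-\alpha(x)v$ with $v\ne0$. Moreover $T\circ\sigma-T=e_+\circ\sigma-e_-$ is affine and vanishes on the hyperplane. This gives (3.1) for some $s$.

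It remains to show that $\tau=1-\partial_v\alpha$ equals $-1$. Put $h=\partial_vT-s$, which is not identically zero. Differentiating (3.1) along $v$ gives $\tau\,h\circ\sigma=h$. Near $x_0$, write $h=\alpha^kg$, where $g$ is analytic and not identically zero on the hyperplane. Since $\alpha\circ\sigma=\tau\alpha$, we obtain $\tau^{k+1}=1$, so $\tau=\pm1$. If $\tau=1$, then $\alpha$ is constant along $v$ and
$$0=T(\sigma x)-T(x)+\alpha(x)s=-\alpha(x)^{k+1}\int_0^1g\big(x-t\alpha(x)v\big)\,dt .$$
Dividing by $\alpha^{k+1}$ shows that $g$ vanishes on the hyperplane, a contradiction. ∎

For any mirror triple, $h=\partial_vT-s$ satisfies $h\circ\sigma=-h$, so it vanishes on the mirror. Therefore
$$\partial_vT-s=\alpha g,\qquad g\circ\sigma=g,$$
for a nonzero analytic map $g:\Omega\to\mathbb R^m$. We call $g$ the *profile* of the triple.

**Lemma 3.3.** *Along a $C^1$ curve of mirror triples, the profile changes only by a scalar factor. Up to such factors there are finitely many profiles.*

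*Proof.* Differentiate (3.1) with respect to the parameter $t$ of the curve and compose with $\sigma$. This gives $(\dot\alpha\circ\sigma)\,h=\alpha\dot h$. We have $h=\alpha g$ and $\dot\alpha\circ\sigma=\dot\alpha-(\partial_v\dot\alpha)\alpha$. Away from the mirror it follows that
$$\dot g=-(\partial_v\dot\alpha)\,g .$$
The coefficient depends only on $t$. Integrating locally in $t$ and using analyticity in $x$ proves the first claim.

For the second claim we use the $C^1$ cell decomposition theorem for the o-minimal structure $\mathbb R_{\rm an}$ [14]. Consider a set defined by a first-order formula from polynomial inequalities and analytic maps restricted to compact polytopes. The theorem implies that it is a finite union of connected $C^1$ submanifolds. The set of mirror triples is defined in this way, and the first claim applies on each submanifold. ∎

### 3.2. Families of mirrors

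Fix one profile $g$ in each proportionality class. Let $\mathcal A$ be the space of all $\beta\in\mathcal L$ for which
$$\beta g=\partial_{v_\beta}T-s_\beta \tag{3.2}$$
for some $v_\beta\in\mathbb R^d$ and $s_\beta\in\mathbb R^m$. Since $T$ is reduced, $v_\beta$ and $s_\beta$ are unique and depend linearly on $\beta$.

We call $(g,\mathcal A)$, or simply $\mathcal A$, a *family* if $\dim\mathcal A\ge2$. A space of dimension one accounts for a single mirror. Hence all mirrors, apart from finitely many *exceptional* ones, have their equation in a family. We fix an open ball $B\subset\Omega$ that meets no exceptional mirror.

The next lemma is the only place where the smallness of the error is used.

**Lemma 3.4.** *(a) If $\partial_u\alpha=0$ for every $\alpha$ in every family, then $u=0$.*

*(b) Let $C\subset B$ be convex. If every $\alpha$ in every family has constant sign ($+$, $-$ or $0$) on $C$, then $T$ is affine on $C$.*

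*Proof.* Let $e$ come from a folding identity. Two chambers of Lemma 3.2 that are adjacent within $B$ have branches differing by a constant vector times an element of a family. In case (a), all branches in $B$ therefore have the same derivative $c_e$ along $u$. Thus $e(x+tu)-e(x)=tc_e$ whenever both points lie in $B$. Letting the error tend to zero shows that $\partial_uT$ is constant, so $u=0$.

In case (b), $C$ lies in the closure of one chamber. So $e$ is affine on $C$, and the same is true of the limit $T$. ∎

For $\alpha,\beta$ in a family, set
$$\partial_\alpha=\partial_{v_\alpha},\qquad q(\alpha,\beta)=\partial_\alpha\beta,\qquad X_{\alpha\beta}=\beta\,\partial_\alpha-\alpha\,\partial_\beta .$$
Then $q$ is a bilinear form on $\mathcal A$ and $X_{\alpha\beta}$ is an affine vector field. By (3.2),
$$X_{\alpha\beta}T=\beta s_\alpha-\alpha s_\beta . \tag{3.3}$$

**Lemma 3.5.** *The form $q$ is symmetric and nonzero, and $X_{\alpha\beta}\,g=0$.*

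*Proof.* Let $(\alpha_0,v,s)$ be a mirror triple with profile $g$. Then $v_{\alpha_0}=v$ and $q(\alpha_0,\alpha_0)=2$. Put $\omega(\alpha,\beta)=q(\beta,\alpha)-q(\alpha,\beta)$.

If $q(\alpha_0,\beta)=0$, then $\beta$ is invariant under $\sigma$, and so is $\partial_\beta T=\beta g+s_\beta$. Applying $\partial_\beta$ to (3.1) then gives $q(\beta,\alpha_0)\,h\circ\sigma=0$, so $q(\beta,\alpha_0)=0$. Such $\beta$ span $\mathcal A$ together with $\alpha_0$. Hence $\omega(\alpha_0,\cdot)=0$.

The equality $\partial_\alpha(\beta g)=\partial_\alpha\partial_\beta T=\partial_\beta(\alpha g)$ reads $X_{\alpha\beta}\,g=\omega(\alpha,\beta)g$. Now apply the identity $\alpha_0X_{\alpha\beta}+\alpha X_{\beta\alpha_0}+\beta X_{\alpha_0\alpha}=0$ to $g$. We obtain $\alpha_0\,\omega(\alpha,\beta)g=0$, so $\omega=0$. ∎

### 3.3. Interaction between two families

Primes refer to a second family $(g',\mathcal A')$. In particular, $g$ and $g'$ are not proportional.

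**Lemma 3.6.** *Let $X=X_{\alpha\beta}$ and $X'=X'_{\gamma\delta}$. There is a constant $\kappa$, depending only on $X$ and $g'$, such that*
$$Xg'=\kappa g',\qquad X\mathcal A'\subset\mathcal A\cap\mathcal A',\qquad 2q'(X\gamma,\gamma)=-\kappa\,q'(\gamma,\gamma). \tag{3.4}$$
*Moreover,*
$$(\beta X'\alpha-\alpha X'\beta)\,g=(\delta X\gamma-\gamma X\delta)\,g'. \tag{3.5}$$

*Proof.* Let $\Phi_t$ be the affine flow of $X$. By (3.3), $T\circ\Phi_t-T$ is affine near any given point of $\Omega$ for small $t$. Take a mirror triple with profile $g'$, equation $\gamma_0$ and reflection $\sigma$. Then $\Phi_{-t}\sigma\Phi_t$ is a reflection in $\{\gamma_0\circ\Phi_t=0\}$ that changes $T$ by an affine map. This defines a smooth curve of mirror triples, whose profiles are locally $g'\circ\Phi_t$. Lemma 3.3 gives $Xg'=\kappa g'$.

The commutator $\partial'_\gamma X-X\partial'_\gamma$ is the derivative along a constant vector $w$. By (3.3),
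$$(X\gamma+\kappa\gamma)\,g'=X(\gamma g')=X\partial'_\gamma T=-\partial_wT+\text{constant}.$$
So $X\gamma+\kappa\gamma$ belongs to $\mathcal A'$, and its associated vector is $-w$. Thus $X\gamma\in\mathcal A'$. Also $X\gamma\in\mathcal A$, since it is a combination of $\alpha$ and $\beta$. Next,
$$q'(X\gamma+\kappa\gamma,\gamma)=-\partial_w\gamma=-q'(\gamma,X\gamma),$$
which completes (3.4).

For any vector $u$, (3.2) gives
$$D^2T(X,u)=\beta\,\partial_u(\alpha g)-\alpha\,\partial_u(\beta g)=(\beta\,\partial_u\alpha-\alpha\,\partial_u\beta)\,g .$$
The two sides of (3.5) are therefore $D^2T(X,X')$ and $D^2T(X',X)$. ∎

**Lemma 3.7.** *The inclusion $\mathcal A\subset\mathcal A'$ is impossible.*

*Proof.* Suppose that it holds. Choose independent $\alpha,\beta\in\mathcal A$ with $q(\alpha,\alpha)\ne0$, and let $X=X_{\alpha\beta}$ and $X'=X'_{\alpha\beta}$. Consider the nonzero binary form
$$F=\beta X\alpha-\alpha X\beta=q(\beta,\beta)\alpha^2-2q(\alpha,\beta)\alpha\beta+q(\alpha,\alpha)\beta^2$$
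and its analogue $F'$. Since $\alpha/\beta$ is not constant, a binary form in $\alpha,\beta$ is determined by the function it defines. Equation (3.5) reads $F'g=Fg'$, so $F'\neq0$.

Writing partial derivatives as subscripts, we have $X\alpha=\frac12F_\beta$ and $X\beta=-\frac12F_\alpha$, and likewise for $X'$. Hence $XF=X'F'=0$ and
$$XF'=-X'F=\tfrac12(F'_\alpha F_\beta-F'_\beta F_\alpha)=:J .$$
Apply $X$ and $X'$ in turn to $F'g=Fg'$. By Lemmas 3.5 and 3.6, $J$ is a constant multiple of $F'$ and also of $F$. If $J\ne0$, this makes $F$ and $F'$ proportional. If $J=0$, they are binary quadratic forms with zero Jacobian, and are again proportional. In both cases $g$ and $g'$ are proportional, a contradiction. ∎

We say that $\mathcal A$ is *linked* to $\mathcal A'$ if $\partial_\alpha\gamma\ne0$ for some $\alpha\in\mathcal A$ and $\gamma\in\mathcal A'$. Equivalently, some $X_{\alpha\beta}$ is nonzero on $\mathcal A'$.

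**Proposition 3.8.** *Being linked is a symmetric relation, and the following statements hold.*

*(a) If $q$ is degenerate, then its kernel is a line $\mathbb Rb$, the map $bg$ is a nonzero constant, and $\mathcal A$ is linked to no other family.*

*(b) If two families are linked, then each is a plane spanned by two isotropic lines of its nondegenerate form. Their intersection is one of these lines for both forms.*

*Proof.* Suppose that $\mathcal A'$ is not linked to $\mathcal A$. By (3.5), $\delta X\gamma=\gamma X\delta$ for all $\gamma,\delta\in\mathcal A'$. After homogenization, unique factorization shows that $X$ acts on $\mathcal A'$ as a scalar. Its image lies in $\mathcal A$, so this scalar is zero by Lemma 3.7. This proves the symmetry.

Now let the families be linked. Take any $\gamma\in\mathcal A'$ for which the functional $\alpha\mapsto\partial_\alpha\gamma$ on $\mathcal A$ is nonzero. Let $\mathcal B$ be its kernel and choose $\alpha$ with $\partial_\alpha\gamma=1$. For $\beta\in\mathcal B$ we have $\beta=X_{\alpha\beta}\gamma\in\mathcal A'$. By Lemma 3.7, $\mathcal B=\mathcal A\cap\mathcal A'$. By (3.4),
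$$X_{\alpha\beta}\beta=q(\alpha,\beta)\beta-q(\beta,\beta)\alpha\in\mathcal B,$$
so $q(\beta,\beta)=0$. Thus $\mathcal B$ is a hyperplane of $\mathcal A$ on which $q$ vanishes. By symmetry, it is also a hyperplane of $\mathcal A'$ on which $q'$ vanishes. Since $q\neq0$, the kernel of $q$ is contained in $\mathcal B$.

(a) Let $b\ne0$ lie in the kernel of $q$. By the preceding paragraph, $\partial_b\gamma=0$ for every $\gamma$ in every family. Lemma 3.4(a) gives $v_b=0$, so $bg=-s_b$ is a nonzero constant. This determines $b$ up to a scalar.

Suppose that $\mathcal A$ is linked to $\mathcal A'$, with $\alpha,\gamma,\mathcal B$ as above. Take $X=X_{\alpha b}=b\,\partial_\alpha$ and $X'=X'_{\gamma b}$. Then $X\gamma=b$, $Xb=0$ and $X'b=q'(\gamma,b)b$. Equation (3.5) becomes
$$bg'=ag,\qquad a=X'\alpha-q'(\gamma,b)\alpha\in\mathcal A .$$
For any $\beta\in\mathcal A$, applying $X_{\beta b}=b\,\partial_\beta$ gives $\kappa g'=q(\beta,a)g$ for some constant $\kappa$. Since $g$ and $g'$ are not proportional, $q(\beta,a)=0$ for all $\beta$. Then $a$ is a multiple of $b$, and $bg'=ag$ is a contradiction.

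(b) By (a), both forms are nondegenerate. A nondegenerate form in dimension $n$ can vanish on a hyperplane only if $n-1\le n/2$. So $n=2$, and the claim follows. ∎

## 4. Classification

### 4.1. Foldable maps

**Theorem 4.1.** *A reduced analytic map $T:P\to\mathbb R^m$ is foldable if and only if it has a normal form.*

*Proof.* Proposition 2.5 gives one direction. For the other, group the families into connected components under the relation of being linked.

*Step 1: coordinates.* If a component is a single family, choose $y_1,\dots,y_n\in\mathcal A$ spanning a complement of the kernel of $q$, with $q(y_i,y_k)=\epsilon_i\delta_{ik}$ and $\epsilon_i=\pm1$. The vectors $w_i=\epsilon_iv_{y_i}$ satisfy
$$\partial_{w_i}y_k=\delta_{ik},\qquad \partial_{w_i}T=\epsilon_iy_i\,g+s_i, \tag{4.1}$$
with constants $s_i$.

If a component contains several families, let $y_1,\dots,y_n$ generate their distinct isotropic lines. By Proposition 3.8(b), $n\ge3$ and the families are the edges of a connected graph on $\{1,\dots,n\}$. For an edge $\{i,k\}$, put
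$$Y_{ik}=X_{y_ky_i}/q(y_i,y_k)=y_i\,\partial_w-y_k\,\partial_{\tilde w},$$
where $w$ and $\tilde w$ are constant vectors. Then $Y_{ik}y_i=y_i$ and $Y_{ik}y_k=-y_k$.

Any other $y_l$ is isotropic in some plane $\mathcal A'$ of the component. By (3.4), $Y_{ik}y_l$ lies in $\mathcal A'$ and is orthogonal to $y_l$, so it is a multiple of $y_l$. A nonzero multiple would make $y_l$ a third eigendirection of $Y_{ik}$ in the plane spanned by $y_i$ and $y_k$. Hence $Y_{ik}y_l=0$.

It follows that $\partial_wy_l=\delta_{il}$ for all $l$. Also, $\partial_w$ kills the families of all other components. By Lemma 3.4(a), these conditions determine $w$. So $w=w_i$ does not depend on the edge through $i$, and likewise $\tilde w=w_k$.

Taken over all components, the functions $y_i$ and the vectors $w_i$ are biorthogonal. Complete the $y_i$ to a coordinate system by linear functions $z$ that are killed by all $\partial_{w_i}$. Then $\partial/\partial y_i=\partial_{w_i}$. The function $b$ of a degenerate family is killed by all these derivatives, so it depends only on $z$.

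In a component with several families, (3.3) gives $Y_{ik}T=s_{ik}y_i-s_{ki}y_k$ with constants $s_{ik}$. The fields $Y_{ik}=y_i\,\partial/\partial y_i-y_k\,\partial/\partial y_k$ commute. For two distinct edges through $i$,
$$s_{ik}y_i=Y_{il}Y_{ik}T=Y_{ik}Y_{il}T=s_{il}y_i .$$
So $s_{ik}=s_i$ depends only on $i$.

*Step 2: the local formula.* Let $G$ be obtained from $T$ by subtracting all the terms $s_iy_i$ and, for each degenerate family, the term
$$\frac{c}{2b(z)}\sum_i\epsilon_iy_i^2,\qquad c=bg. \tag{4.2}$$
By (4.1), $G$ does not depend on the coordinates of the degenerate families.

For each remaining component, with coordinates $y^j$, let $\Pi_j$ be $\sum_i\epsilon_i(y_i^j)^2$ if it is a single family, and $\prod_iy_i^j$ otherwise. Let $k_j$ be the degree of $\Pi_j$ and put $\rho_j=|\Pi_j|^{1/k_j}$. Choose $x^0\in B$ at which no $\Pi_j$ vanishes.

Near $x^0$, the gradient in $y^j$ of each entry of $G$ is parallel to $\nabla\Pi_j$. For a single family this is (4.1). For several families it follows from $Y_{ik}G=0$ and the connectedness of the graph. Hence $G=f((\rho_j)_j,z)$ near $x^0$, for some function $f$.

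Consider the affine subspace through $x^0$ parametrized by $z$ and by scalars $t_j$ as follows. In a nondegenerate component, $y^j=t_j\,y^j(x^0)$. In a degenerate one, $y^j=y^j(x^0)\,b(z)/b(z^0)$. On this subspace, each $\alpha$ in a family equals $\alpha(x^0)$ times $t_j$ or times $b(z)/b(z^0)$. It therefore has constant sign near $x^0$.

By Lemma 3.4(b), $T$ is affine on this subspace near $x^0$. So are the terms (4.2), which become multiples of $b(z)$. Since $\rho_j=t_j\rho_j(x^0)$ there, the function $f$ is affine.

This proves (2.3) near $x^0$, with each sum (4.2) split into single quotients. The coefficients $c_j$ are nonzero because $T$ is reduced. After changing signs, all denominators, quadratic forms and factors are positive at $x^0$.

*Step 3: extension to $P$.* Let $U$ be a convex open neighbourhood of $P$ on which $T$ is analytic. Near $x^0$, Euler's identity gives
$$\sum_iy_i^j\,\frac{\partial(T-T_{\rm aff})}{\partial y^j_i}=c_j\rho_j, \tag{4.3}$$
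with $2c_j\rho_j$ on the right for a quotient. So each $\rho_j$ extends analytically to $U$, where it satisfies $b_j\rho_j=(y^j)^2$ or $\rho_j^{k_j}=\Pi_j$.

If $b_j$ vanished at a point of $U$, then $y^j$ would vanish at all nearby points with the same $z$, which is absurd. If $\Pi_j$ vanished at a point, it would vanish to order at least $k_j$, which is its degree. Comparing lowest-order terms, it would be the $k_j$-th power of an affine function. This is false for both kinds of $\Pi_j$. Hence the positivity conditions and formula (2.3) hold on all of $P$. ∎

### 4.2. Self-similar maps

**Theorem 4.2.** *Every self-similar analytic map, reduced or not, can be written in suitable affine coordinates $(y_1,\dots,y_p,z)$ as*
$$T=T_{\rm aff}+\sum_{j=1}^pc_j\,\frac{y_j^2}{b_j(z)},\qquad b_j\text{ affine and positive on }P. \tag{4.4}$$
*Conversely, every such map extends to a self-similar map on a polytope containing $P$.*

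*Proof.* The converse is part of Proposition 2.5. Let $T$ satisfy (2.1). On each cell, $T=e_A+M\,T\circ A$, where $A$ and $e_A$ are the branches of $\Lambda$ and $e_0$.

We first pass to a reduced map. Let $\mathcal N=\{v:\partial_vT\text{ is constant}\}$ and let $\vec A$ be the linear part of $A$. If $\vec Av\in\mathcal N$, then $v\in\mathcal N$. The preimage of $\mathcal N$ under $\vec A$ has dimension at least $\dim\mathcal N$, so it equals $\mathcal N$. In particular $\vec A\mathcal N\subset\mathcal N$.

Let $\pi:\mathbb R^d\to\mathbb R^d/\mathcal N$ be the projection. The map $\pi\circ\Lambda$ is constant on the convex fibres of $\pi|_P$, so it defines a CPWL self-map $\bar\Lambda$ of $\pi(P)$. Write $T=\bar T\circ\pi+\text{a linear map}$. Then $\bar T$ is reduced and $\bar T-M\,\bar T\circ\bar\Lambda$ is CPWL. We may therefore assume that $T$ is reduced, in which case all branches $A$ are invertible.

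By Theorem 4.1, $T=T_0+T_1$, where $T_0$ has the form (4.4) and $T_1$ collects the square roots and geometric means. Fix an open cell. Inside the fraction field of its analytic functions, the radicals $\rho_j$ and $\rho_j\circ A$ generate a finite extension of the field $\mathbb R(x)$ of rational functions.

Each radical is a root of $t^k-\Pi$, where $k\ge2$ and $\Pi$ is a nonconstant squarefree polynomial. This polynomial in $t$ is irreducible by Eisenstein's criterion, so the radical has trace zero. Taking the normalized trace in $T=e_A+M\,T\circ A$ gives $T_0=e_A+M\,T_0\circ A$.

Subtracting, we find $T_1=M\,T_1\circ\Lambda$ on every open cell, and hence on $P$. Since $T_1$ is bounded and $T_1=M^r\,T_1\circ\Lambda^r$ for all $r$, we conclude that $T_1=0$. ∎

**Corollary 4.3.** *(a) Let $T$ be a polynomial map that is self-similar, or reduced and foldable. Then $T=T_{\rm aff}+\sum_jc_jy_j^2$, where the $y_j$ are part of an affine coordinate system.*

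*(b) A map $T$ equals $\hat T\circ\iota$, with $\iota$ affine and $\hat T$ analytic and self-similar in some dimension, if and only if*
$$T=T_{\rm aff}+\sum_jc_j\,a_j^2/b_j$$
*for finitely many affine functions $a_j,b_j$ with $b_j>0$ on $P$. If such a map is polynomial, its degree is at most two.*

*Proof.* (a) By (4.3), each $\rho_j$ in the normal form is a polynomial. This is only possible for a quotient with constant denominator.

(b) Necessity follows from Theorem 4.2. For sufficiency, take $\hat T(y,x)=T_{\rm aff}(x)+\sum_jc_jy_j^2/b_j(x)$ and $\iota(x)=((a_j(x))_j,x)$. Along any line that meets $P$, the displayed rational function grows at most quadratically. This gives the bound on the degree. ∎

Thus $x^3$ and $xyz$ are out of reach, even with auxiliary variables. Part (a) also says that the quadratic parts of all outputs are diagonal in one common basis. For example, the complex square $(x^2-y^2,2xy)$ is not foldable, although each of its components is self-similar. If it were, the span of its components would contain a definite form.

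**Remark 4.4.** Some regularity of $T$ is needed, since the nowhere differentiable Takagi function satisfies an equation of the form (2.1). The continuity of $\Lambda$ is needed as well. On $[0,1)^2$, set
$$j=\lfloor2x\rfloor,\quad x'=2x-j,\quad k=\lfloor4y+3jx'\rfloor,\quad y'=4y+3jx'-k .$$
The cubic $T=xy+x^3$ satisfies $8T(x,y)-T(x',y')=4jy+(3j+k)x'+j$, which is piecewise affine.

## 5. A benchmark for Lipschitz bounds

Consider a ReLU network with weight matrices $W_0,\dots,W_\ell$. Put $W_{(t,s)}=W_{t-1}\cdots W_s$, and let the superscript "abs" denote entrywise absolute value. It is proved in [1] that the $l^\infty$ Lipschitz constant $L$ satisfies
$$L\le K_4=2^{-\ell}\sum_{1\le r_1<\dots<r_n\le\ell}\big\|W^{\rm abs}_{(\ell+1,r_n)}\cdots W^{\rm abs}_{(r_2,r_1)}W^{\rm abs}_{(r_1,0)}\big\|_\infty ,$$
where the empty choice of indices is included. Equality is observed numerically in [1] for $x^2$. We prove it for a network that computes a quotient.

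Start from $u_0=y$, $\zeta_0=z$ and $\chi_0=0$. For $r=1,\dots,\ell$, put $w_r=u_{r-1}-2^{-r}\zeta_{r-1}$. Layer $r$ has the four neurons
$$R(w_r),\qquad R(-w_r),\qquad \zeta_r=R(\zeta_{r-1}),\qquad \chi_r=R(\chi_{r-1}+2^{1-r}u_{r-1}),$$
and $u_r$ is the sum of the first two. The output is
$$f_\ell=\chi_\ell+2^{-\ell}u_\ell-\tfrac13(1-4^{-\ell})\zeta_\ell .$$

**Proposition 5.1.** *For $0\le y\le z$ with $z>0$, one has $0\le f_\ell-y^2/z\le4^{-\ell-1}z$. Moreover, for every $\ell\ge1$,*
$$L=K_4=3-2^{1-\ell}.$$

*Proof.* On this cone, $\zeta_r=z$ and $u_r=|w_r|\in[0,2^{-r}z]$, and
$$u_{r-1}^2/z=u_r^2/z+2^{1-r}u_{r-1}-4^{-r}z .$$
Summing over $r$ gives $f_\ell-y^2/z=u_\ell(2^{-\ell}z-u_\ell)/z$, which proves the first claim.

As in [1], write the derivative of each ReLU as $\frac12(1+Z)$, with one variable $Z$ per neuron. Then $\partial_yf_\ell$ and $\partial_zf_\ell$ become multilinear polynomials in these variables. Since the output is scalar, $K_4$ is the sum of the absolute values of all their coefficients.

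Change the sign of the variables attached to the neurons $R(-w_r)$. The step from $w_r$ to $u_r$ then contributes a factor $\frac12(Z+\tilde Z)$. All coefficients of $\partial_yf_\ell$ are now nonnegative, and all those of $\partial_zf_\ell$ are nonpositive. Hence $K_4$ is the value of $|\partial_yf_\ell|+|\partial_zf_\ell|$ when all variables equal 1.

This activation pattern occurs on the open cone $(1-2^{-\ell})z<y<z$. There $\nabla f_\ell=(2-2^{-\ell},\,-1+2^{-\ell})$, so $K_4=3-2^{1-\ell}\le L$. ∎

## 6. Conclusion

We determined the analytic functions to which the constructions of [1] extend. With a single map $\Lambda$, they are the sums of quadratic-over-linear terms. With layer-dependent folds, one gains square roots of quadratic forms and geometric means, and nothing else. No rate of convergence was assumed, yet every reduced foldable map turns out to be computable with exponentially small error in the depth.

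These results concern exact identities with an analytic remainder. They do not limit the approximation of other functions by compositions of such networks, as in [2]. We do not know whether the classification in several variables remains true under finite smoothness.
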